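# How often must a policy be revised in a robust nonstationary Markov decision process?

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm for an infinite-horizon nonstationary Markov decision process (MDP) reads ever longer forecasts and revises its policy as it goes. With discount factor $\lambda$, re-solving the $m$-period problem gives error $O(\lambda^m)$ but may revise a single decision forever. Action elimination revises each decision a bounded number of times but only guarantees error $O(m\lambda^m)$. We study the tradeoff between these extremes for robust MDPs. With at most $r$ revisions per decision, the best worst-case error is asymptotically $2^{-\Theta(r)}m\lambda^m$. For every $0<\alpha<1$, error $O(m^\alpha\lambda^m)$ requires, and is attained with, $\Theta(\log n)$ revisions per decision in the first $n$ periods. The optimal error $O(\lambda^m)$ is attained with $O(\log^2 n)$ revisions. The lower bounds hold with seven states and two actions, and the barrier at $m\lambda^m$ is due to robustness: when transition probabilities are known, a bounded number of revisions yields error $O(m^{1/2+\epsilon}\lambda^m)$.

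## 1 Introduction

A nonstationary Markov decision process (MDP) has infinitely many periods of data, and an algorithm can only have read a finite forecast of them at any time. Solution methods therefore maintain a tentative policy and revise it as the forecast grows. Ghate and Smith [7] gave a simplex method of this kind, and Lee et al. [9] extended it to countable-state MDPs. Sinha and Ghate [14] gave a policy iteration algorithm for the robust model of [8, 11], where an adversary picks the transition probabilities from uncertainty sets.

The costs in [14] converge monotonically. The policies, however, are only shown to converge subsequentially, so the action in a given state and period might change infinitely often. This matters when tentative decisions are announced or prepared for, a difficulty known in production planning as nervousness [5]. We ask how many times a decision *has to* be revised if the policy is to remain accurate at every forecast length.

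Two classical methods mark the ends of the range. Let $\lambda$ be the discount factor and $m$ the forecast length. Re-solving the truncated problem, as in rolling horizon procedures [1], has the best possible error $O(\lambda^m)$ but offers no bound on revisions. Action elimination [4, 10] changes an action only once it is provably suboptimal. With $A$ actions, it makes at most $A-1$ revisions per decision, and its error is $O(m\lambda^m)$.

Tie-breaking rules can force finite-horizon optima to converge under set-convergence or reachability conditions [12, 13]. Those results concern convergence itself rather than the number of revisions. Wang, Estes and Richard [15] recently studied revision budgets in multistage stochastic programming. There the scenario tree is finite and known, and a revision replaces the entire plan. To our knowledge, the tradeoff between revisions per decision and forecast error has not been studied, even for MDPs with known transition probabilities.

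Our results for robust MDPs are summarized below. The numbers of states and actions are fixed, and are at least seven and two, respectively.

| Error after $m$ periods of data | Revisions per decision in the first $n$ periods |
|---|---|
| $(\epsilon m+O_\epsilon(1))\lambda^m$, as $\epsilon\to0$ | $\Theta(\log(1/\epsilon))$, uniformly in $n$ |
| $O(m^\alpha\lambda^m)$, $0<\alpha<1$ | $\Theta(\log n)$ |
| $O(\lambda^m)$ | $\Omega(\log n)$ and $O(\log^2n)$ |

In particular, the factor $m$ lost by action elimination is lost by every method with boundedly many revisions. We also prove that this is false for nominal MDPs, where $O(A/\epsilon)$ revisions reduce the factor to $m^{1/2+\epsilon}$.

The key idea in our upper bound is to repair the current policy as cheaply as possible, with the price of revising a decision growing exponentially in its past revisions. Exponential prices are borrowed from online load balancing [2]. Repairs are charged to suboptimal actions that must soon disappear, in the spirit of Ye's analysis of policy iteration [16]. The lower bound runs a knockout tournament among the decisions, as in the halving argument of [3]. The main difficulty is to fit arbitrarily many rounds into seven states while making the losses in each round add up.

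## 2 Problem setup and algorithms

We use the model of [14]. There are periods $n\in\mathbb N=\{1,2,\ldots\}$, a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A\ge2$ actions, and a discount factor $0<\lambda<1$. When action $a$ is taken in state $s$ in period $n$, nature picks a probability mass function (pmf) from a nonempty compact set $\mathcal P^a_{n,s}$, unconstrained by its other choices. The next state $s'$ is drawn from this pmf, and a cost $c_n(s,a,s')\in[0,c]$ is paid. The constants $S,A,\lambda$ and $c>0$ are fixed and known. An *instance* is a choice of costs and uncertainty sets. It is *nominal* if all these sets are singletons.

We call a pair $z=(n,s)$ a *decision*. A policy $\pi$ assigns an action $\pi(z)$ to each decision. We discount all costs to period 1. Thus $u^\pi_n(s)$ denotes $\lambda^{n-1}$ times the worst-case cost-to-go of $\pi$ from $(n,s)$, and $u_n(s)=\min_\pi u^\pi_n(s)$. For $y\in\mathbb R^{\mathcal S}$, let
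$$Q_n(s,a;y)=\max_{p\in\mathcal P^a_{n,s}}\sum_{s'\in\mathcal S}p(s')\big[\lambda^{n-1}c_n(s,a,s')+y(s')\big].$$
This function is nondecreasing in $y$, and adding a constant to $y$ adds that constant to $Q_n$. By [8],
$$u_n^\pi(s)=Q_n(s,\pi(n,s);u^\pi_{n+1}),\qquad u_n(s)=\min_{a\in\mathcal A}Q_n(s,a;u_{n+1}),\tag{1}$$
and a policy that attains all these minima is optimal. The *gap* of action $a$ at $z=(n,s)$ and the *error* of a policy are
$$g(z,a)=Q_n(s,a;u_{n+1})-u_n(s),\qquad E(\pi)=\sup_{n,s}\big(u^\pi_n(s)-u_n(s)\big).$$
The total discounted cost after period $m$ is at most $\tau_m=c\lambda^m/(1-\lambda)$.

A *planner* is a deterministic rule that produces policies $\pi^0,\pi^1,\ldots$, where $\pi^m$ depends only on the data of the first $m$ periods. As in [14], $\pi^0$ prescribes the first action everywhere. The number of *revisions* of a decision is
$$R(z)=\big|\{m\ge1:\pi^m(z)\ne\pi^{m-1}(z)\}\big|.$$
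A planner has *overhead* $G$, where $G$ is a nondecreasing function, if $E(\pi^m)\le G(m)\tau_m$ for all $m\ge1$ and all instances.

The *$m$-truncation* of an instance is obtained by setting all costs after period $m$ to zero. We write $u^m_n,u_n^{\pi,m},g^m,E^m$ for its quantities, with $m=\infty$ meaning the instance itself. For finite $m$, they are computed by backward recursion from the first $m$ periods of data. An action is *$m$-greedy* at $z$ if $g^m(z,a)=0$.

We also need the error incurred within an interval $B\subseteq\mathbb N$. Let $y_n(s)$ be the discounted worst-case cost-to-go, in the $m$-truncation, of following $\pi$ until $B$ ends and acting optimally afterward. Define
$$E_B^m(\pi)=\sup_{n\in B,\,s\in\mathcal S}\big(y_n(s)-u^m_n(s)\big).$$
This depends only on the actions of $\pi$ in periods $B\cap[1,m]$, and it is zero if there are no such periods. Also, $E^m_{\mathbb N}=E^m$.

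The two classical methods are easily analyzed with Lemma 3.1 below. Using $m$-greedy actions everywhere gives overhead $1$. This is best possible when $S\ge2$, because a first-period choice between two absorbing states can turn out to be wrong by $\tau_m$. Action elimination replaces the current action $a$ by an $m$-greedy one only if $g^m(z,a)>\tau_m$. Such an action is never greedy again, so $R(z)\le A-1$, and the overhead is $m+1$.

Our main algorithm has four groups of parameters:

- *checkpoints* $0=m_0<m_1<\cdots$;
- a partition of $\mathbb N$ into intervals called *blocks*;
- numbers $\theta_n>0$ whose sum over each block is at most $1$;
- numbers $\rho_n>1$ such that $\tau_{m_k}\ge\rho_n\tau_{m_{k+1}}$ whenever $m_k\ge n$.

From these we define
$$H_n=2+\frac{\ln(3/\theta_n)}{\ln\rho_n},\qquad \eta_n=\frac1{2AH_n}.\tag{2}$$

---

**Algorithm 1** Least-price revision for robust nonstationary MDPs.

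1. Initialize: Start with $\pi^0$. Give each decision $z=(n,s)$ the weight $\psi(z)=\theta_n$.
2. **for** checkpoints $m=m_1,m_2,\ldots$ and each block $B$ that meets $[1,m]$, **do**

   (a) Let the price of changing the action at $z=(n,s)$ be $\eta_n\psi(z)$.

   (b) Among all ways of changing actions in periods $B\cap[1,m]$ so that the new policy satisfies $E^m_B\le2\tau_m$, adopt one with the least total price.

   (c) Multiply $\psi(z)$ by $1+\eta_n$ for each decision $z=(n,s)$ that was changed.
3. **end for**

---

The policy is left unchanged between checkpoints. Step 2(b) is a finite minimization, and it is feasible because $m$-greedy actions give $E_B^m=0$.

Our second algorithm is for nominal instances. It tolerates a larger gap in an action each time that action has been abandoned, and it makes unforced changes only in large batches. Fix an integer $\ell\ge1$ and let $\beta=1/(2\ell)$. Here the checkpoints are $m_1=1$ and, for $k\ge1$, the least integer $m_{k+1}$ with $\tau_{m_k}\ge3m_k^{\beta}\,\tau_{m_{k+1}}$.

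---

**Algorithm 2** Batched revision for nominal nonstationary MDPs.

1. Initialize: Start with $\pi^0$ and counters $j(z,a)=0$. For $z=(n,s)$, write $\theta(z,a)=n^{\beta j(z,a)-1/2}$.
2. **for** checkpoints $m=m_1,m_2,\ldots,$ **do**

   (a) Replace each current action with $g^m(z,a)>\tau_m$ by an $m$-greedy action.

   (b) Let $D$ be the set of decisions whose current action now has $g^m(z,a)>\theta(z,a)\tau_m$.

   (c) If $|D|\ge\sqrt m$, increase the counters of these actions by one and replace them by $m$-greedy actions.
3. **end for**

---

## 3 Revision bounds

Our main results are Theorems 3.7, 3.8 and 3.9, which follow six lemmas. The first lemma collects the properties of truncation that we need.

**Lemma 3.1.** *Let $\pi$ be a policy, $B$ an interval, and $0\le m\le m'\le\infty$, with $\tau_\infty=0$.*

*(a) $|g^{m'}(z,a)-g^m(z,a)|\le\tau_m$ and $|E_B^{m'}(\pi)-E^m_B(\pi)|\le\tau_m$.*

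*(b) $\displaystyle\sup_{z\in B\times\mathcal S}g^m(z,\pi(z))\le E^m_B(\pi)\le\sum_{n\in B}\max_s g^m\big((n,s),\pi(n,s)\big)$.*

*(c) If $m<\infty$ and $\mathbb N$ is partitioned into blocks, then $E^m(\pi)\le\sum_BE^m_B(\pi)$.*

*Proof.* Passing from the $m$-truncation to the $m'$-truncation raises the cost of every trajectory by an amount in $[0,\tau_m]$. The same is therefore true of any worst-case cost-to-go, whether the actions are prescribed or optimized. Gaps and the terms $y_n(s)-u^m_n(s)$ are differences of two such quantities. This proves (a).

For (b), we have $y_{n+1}\ge u^m_{n+1}$. Monotonicity of $Q_n$ then gives $y_n(s)-u_n^m(s)\ge g^m((n,s),\pi(n,s))$ for $n\in B$. Next, let $e_n=\max_s(y_n(s)-u^m_n(s))$. Since $y_{n+1}\le u^m_{n+1}+e_{n+1}$, we get
$$e_n\le e_{n+1}+\max_sg^m\big((n,s),\pi(n,s)\big),\qquad n\in B.$$
If $B$ is finite, $e_n$ vanishes just after $B$. Otherwise $e_n\le\tau_{n-1}\to0$. Summing proves (b).

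For (c), suppose that $u^{\pi,m}-u^m\le e$ in the period just after a block $B$. Backward induction gives $u_n^{\pi,m}\le y_n+e\le u^m_n+E^m_B(\pi)+e$ for $n\in B$. Apply this to the blocks in reverse order, starting from the last block that meets $[1,m]$, on which $u^{\pi,m}=y$. □

Our algorithms do not insist that each revision improve every cost-to-go, as those of [7, 14] do. The next lemma shows that this property must be given up to obtain sublinear overhead, however many revisions are allowed.

**Lemma 3.2.** *Let $S\ge2$. If a planner satisfies $u^{\pi^m}\le u^{\pi^0}$ on every nominal instance, then its overhead satisfies $G(m)\ge(1-\lambda)m$.*

*Proof.* Use two states. In periods $n\le m$, the first action stays put at discounted cost $c\lambda^m$, and every other action switches states for free. After period $m$, both states are absorbing and costs do not depend on the action.

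Suppose $\pi^m$ switches at some $(n,s)$ with $n\le m$, and take $n$ maximal. After period $m$, let $s$ cost nothing and let the other state cost $c$ per period. Then $u^{\pi^m}_n(s)-u_n^{\pi^0}(s)=\tau_m-c\lambda^m>0$, a contradiction. So $\pi^m$ never switches. When all later costs are zero, its error is $mc\lambda^m=(1-\lambda)m\tau_m$. □

We now analyze Algorithm 1 by comparing each of its repairs with one that uses the true gaps.

**Lemma 3.3.** *Let $\nu_k$ be the number of blocks that meet $[1,m_k]$. Algorithm 1 satisfies*
$$E(\pi^m)\le(2\nu_k+1)\tau_{m_k}\quad\text{for }m_k\le m<m_{k+1},\qquad R(n,s)\le3AH_n\ln\frac{2S}{\theta_n}.$$

*Proof.* For every $k\ge0$ and every block $B$, we have $E_B^{m_k}(\pi^{m_k})\le2\tau_{m_k}$. This holds by Step 2(b) if $B$ meets $[1,m_k]$, and the left side is zero otherwise. The first claim follows by Lemma 3.1(a),(c). Lemma 3.1(a),(b) also gives
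$$g(z,\pi^{m_k}(z))\le3\tau_{m_k}\quad\text{for all }z\text{ and all }k\ge0.\tag{3}$$

For $z=(n,s)$, say that $(z,a)$ is *charged* at checkpoint $k\ge1$ if
$$n\le m_k,\qquad a=\pi^{m_{k-1}}(z),\qquad g(z,a)>\theta_n\tau_{m_k}.$$
If $(z,a)$ is charged at checkpoints $k<k'$, then (3) yields
$$\theta_n\tau_{m_k}<g(z,a)\le3\tau_{m_{k'-1}}\le3\rho_n^{-(k'-1-k)}\tau_{m_k}.$$
Hence $k'-k+1\le H_n$. The decision $z$ is thus charged at most $AH_n$ times in all.

Fix a block $B$. At checkpoint $k$, consider replacing exactly the charged actions in $B$ by optimal ones. We claim that this is feasible in Step 2(b). Since $E_B^{m_k}$ ignores actions after period $m_k$, we may take those to be optimal when evaluating it. Every action used in a period $n\in B$ then has gap at most $\theta_n\tau_{m_k}$. So $E_B^\infty\le\tau_{m_k}$ by Lemma 3.1(b), and $E_B^{m_k}\le2\tau_{m_k}$ by Lemma 3.1(a). This proves the claim.

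Let $\psi_k$ denote the weights after checkpoint $k$, and let $\Psi_k=\sum_{z\in B\times\mathcal S}\psi_k(z)$. Then $\Psi_0\le S$, and each $\Psi_k$ is finite. The increase $\Psi_k-\Psi_{k-1}$ is exactly the price paid in Step 2(b). By the claim, it is at most the total price of the charged decisions. Weights never decrease, so for every $K$,
$$\Psi_K\le S+\sum_{(n,s)\in B\times\mathcal S}AH_n\eta_n\,\psi_K(n,s)=S+\tfrac12\Psi_K.$$
Thus $\Psi_K\le2S$ for all $K$, and $\theta_n(1+\eta_n)^{R(n,s)}\le2S$. The second claim follows because $\ln(1+\eta_n)\ge2\eta_n/3$. □

We next construct the instances for the lower bound. They have two actions, called $0$ and $1$, and seven states: four *rails* $0,1,2,3$, two waiting states $W_0,W_1$, and a control state $C$. Actions matter only in state $C$, where they determine the next state. Elsewhere, nature may use any pmf on a specified set of at most two successors. If $S>7$, the extra states are never entered. If $A>2$, the extra actions are copies of action $1$; identifying them with it cannot increase the number of revisions.

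Choose $N_0=N_0(\lambda)\ge1$ so that $\lambda^N\le(1-\lambda)/(2N)$ for all $N\ge N_0$. Let $d$ be a positive multiple of $3$, and let $N\ge N_0$ be a multiple of $2^d$. In particular, $N\ge8$. Set
$$M=N(d+3),\qquad M_h=M+hN,\qquad\kappa_h=\tfrac13(\tau_{M_h}-\tau_{M_{h+1}}).$$
Since $\kappa_h=(1-\lambda^N)\tau_{M_h}/3$ and $\kappa_{h+1}=\lambda^N\kappa_h$, we have
$$\kappa_{h+1}\le\frac{\kappa_h}{2N}\le\frac{\kappa_h}{16},\qquad\frac{\kappa_h}2\ge\frac{\tau_{M_h}}7,\qquad2N\kappa_1\le\frac{c\lambda^M}3.\tag{4}$$

There are $N$ *items* $i=0,\ldots,N-1$. Write $i_1,i_2,\ldots$ for the binary digits of $i$, least significant first, and let $x_i=\sum_{h=1}^d\kappa_hi_h$. Each item has $d$ *labels*, defined for $0\le p<d/3$ by
$$b(i,3p+1)=1,\qquad b(i,3p+2)=\begin{cases}1&\text{if }i_{3p+1}=i_{3p+2}=0,\\0&\text{otherwise,}\end{cases}\qquad b(i,3p+3)=0.\tag{5}$$

The first $M$ periods consist of $N$ consecutive segments of $d+3$ steps, one segment for each item in increasing order. Every move carries a *toll*, which is zero unless stated otherwise. The segment of item $i$ is as follows.

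- In step 1, nature may either stay on rail $k\in\{1,2\}$ or move from it to $C$ with toll $kx_i$. Apart from this, a system on a rail stays there.
- In step 2, action $a$ moves the system from $C$ to $W_a$. We denote this decision by $z_i$.
- In step $h+2$, for $1\le h\le d$, the system stays in $W_a$ if $b(i,h)\ne a$. If $b(i,h)=a$, nature may either stay in $W_a$ or move to $C$, and it must move at the last such $h$. Such an $h$ exists for both values of $a$, by (5).
- State $C$ in step $h+3$ is called *gate $h$*. Its two actions are *pass* and *exit*. They lead to the rail $k'$ in the table below, with toll $\varphi-k'x_i$.

| Action at gate $h$ | $k'$ if $i_h=0$ | $k'$ if $i_h=1$ | Fee $\varphi$ |
|---|---|---|---|
| pass | $2$ | $1$ | $-\kappa_h/4$ |
| exit | $0$ | $3$ | $N\kappa_h$ |

Any remaining state-period pairs cannot be reached from a rail, and we let them lead to rail 0. Since $x_i\le2\kappa_1$, every toll has absolute value at most $(N+6)\kappa_1\le c\lambda^M/3$. In each period $n\le M$, we set the discounted cost $\lambda^{n-1}c_n$ of a move equal to $\omega=c\lambda^M/2$ plus its toll. Then $0\le c_n\le c$.

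There is one instance for each $\xi\in\{0,1\}^d$. After period $M$, all states are absorbing. In periods $M_h<n\le M_{h+1}$, for $1\le h\le d$, rail $k$ costs $kc\,\xi_h/3$ per period. All other costs after period $M$ are zero. Ending period $M$ on rail $k$ therefore costs a further $kx$, where $x=\sum_h\kappa_h\xi_h$. Also, the policy $\pi^{M_h}$ of any planner depends only on $\xi_1,\ldots,\xi_{h-1}$.

Let $\delta_i=x-x_i$. If $t\le d$ is the first position at which $i_t\ne\xi_t$, then (4) gives
$$\kappa_t/2\le|\delta_i|\le2\kappa_t.\tag{6}$$
If there is no such position, then $\delta_i=0$. A visit to item $i$ that leaves rail $k$ and returns to rail $k'$ with fee $\varphi$ has total toll $\varphi+(k-k')x_i$. We define its *gain* to be $\varphi+(k'-k)\delta_i$. The terms $(k'-k)x$ telescope, so a trajectory that starts on rail 1 in period 1 has
$$\text{total discounted cost}=M\omega+x+\text{(sum of the gains of its visits)}.\tag{7}$$

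The lemma below shows that a decision-maker who knows $\xi$ can deny nature any gain.

**Lemma 3.4.** *For every $\xi$, we have $u_1(1)\le M\omega+x$.*

*Proof.* By (7), it suffices to give a policy under which no visit has positive gain. If $\delta_i=0$, pass at every gate of item $i$. Otherwise let $t$ be as in (6), and take action $1-b(i,t)$ at $z_i$. Then gate $t$ cannot be reached.

At a gate $h<t$, pass. Then $k,k'\in\{1,2\}$, so the gain is at most $-\kappa_h/4+2\kappa_t\le0$.

At a gate $h>t$, go to the lower of the two available rails if $\delta_i>0$, and to the higher one if $\delta_i<0$. If this action is a pass, it leads to rail 1 in the first case and to rail 2 in the second. Then $(k'-k)\delta_i\le0$ and the fee is negative. If it is an exit, it leads to rail 0 in the first case and to rail 3 in the second. The gain is then at most $N\kappa_h-|\delta_i|$, which is nonpositive by (4) and (6). □

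Say that item $i$ is *alive in round $h$* if its first $h-1$ digits agree with $\xi$. Listed in increasing order, the $N/2^{h-1}$ such items split into consecutive *pairs* $i<i'=i+2^{h-1}$ that differ only in digit $h$. A pair is *exposed* under $\pi$ if $\pi(z_i)=b(i,h)$ and $\pi(z_{i'})=b(i',h)$. Let $V_h(\pi)$ be the number of exposed pairs in round $h$. The next lemma shows that nature can profit from all of them along one trajectory.

**Lemma 3.5.** *For every $\xi$, every $1\le h\le d$ and every policy $\pi$,*
$$E(\pi)\ge u_1^\pi(1)-u_1(1)\ge V_h(\pi)\,\tau_{M_h}/7.$$

*Proof.* Starting on rail 1, nature visits only the items of the exposed pairs, in order, and selects gate $h$ in each. Exposure makes these gates reachable. Consider a pair $i<i'$ approached on rail 1. We have $\delta_i-\delta_{i'}=\kappa_h$ and $|\delta_i|,|\delta_{i'}|\le2\kappa_h$.

If $\pi$ passes at both gates, the system moves to rail 2 and back to rail 1. The combined gain is
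$$(-\kappa_h/4+\delta_i)+(-\kappa_h/4-\delta_{i'})=\kappa_h/2.$$
If $\pi$ exits at $i$, the gain is $N\kappa_h-\delta_i$. If it passes at $i$ and exits at $i'$, the combined gain is $N\kappa_h-\kappa_h/4+\delta_i+\delta_{i'}$. In both of these cases no further visits occur, and the gain is at least
$$(N-5)\kappa_h\ge N\kappa_h/4\ge V_h(\pi)\kappa_h/2.$$
The total gain is therefore always at least $V_h(\pi)\kappa_h/2$. The result follows from (7), Lemma 3.4 and (4). □

To avoid exposing a pair, a planner must act before it learns which member stays alive. The labels (5) were chosen so that it cannot prepare for three consecutive rounds at once.

**Lemma 3.6.** *Let $r\ge0$ be an integer and $d=24(r+1)$. Suppose a planner revises each $z_i$ at most $r$ times on each of the $2^d$ instances. Then $V_h(\pi^{M_h})>N2^{-d-1}$ for some $\xi$ and some $h$.*

*Proof.* Suppose not. Draw an item $I$ uniformly at random, and run the planner on the instance $\xi=(I_1,\ldots,I_d)$. Then $I$ is alive in every round. Let $X_h$ be the event that its pair in round $h$ is exposed under $\pi^{M_h}$. Given $\xi_1,\ldots,\xi_{h-1}$, this policy is fixed and $I$ is uniform over the items alive in round $h$. Hence
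$$\sum_{h=1}^d\Pr(X_h)\le\sum_{h=1}^d\frac{2\cdot N2^{-d-1}}{N/2^{h-1}}=\sum_{h=1}^d2^{h-d-1}<1.\tag{8}$$
Let $F_p$ be the event that $z_I$ is revised at some forecast length in $(M_{3p+1},M_{3p+3}]$. We claim that
$$\Pr(F_p\cup X_{3p+1}\cup X_{3p+2}\cup X_{3p+3})\ge1/8.\tag{9}$$

Condition on all digits of $I$ except those in positions $3p+1,3p+2,3p+3$. Then $I$ is uniform over eight items, which we identify with the vertices of the cube $\{0,1\}^3$. The policy $\pi^{M_{3p+1}}$ is the same for all eight values of $I$. Let $f(i)$ be its action at $z_i$. Call an edge $\{i,i'\}$ of the cube along digit $h$ *bad* if $f(i)=b(i,h)$ and $f(i')=b(i',h)$.

There is always a bad edge. Indeed, suppose there is none. The edge from $(0,0,0)$ to $(0,0,1)$ shows that $f(0,0,e)=1$ for some $e$. By (5), the next three edges around that face force in turn
$$f(1,0,e)=0,\qquad f(1,1,e)=1,\qquad f(0,1,e)=0.$$
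But then the edge from $(0,0,e)$ to $(0,1,e)$ is bad.

So let $\{i,i'\}$ be a bad edge along digit $h$. Its endpoints share their first $h-1$ digits. Thus $\pi^{M_h}$ is the same policy whether $I=i$ or $I=i'$, and in both cases $\{i,i'\}$ is a pair in round $h$. If this policy exposes the pair, then $X_h$ occurs when $I=i$. If not, it differs from $f$ at one endpoint, and $F_p$ occurs when $I$ is that endpoint. This proves (9).

The events $F_p$ concern disjoint ranges of forecast lengths. By (8) and (9),
$$\mathbb E\,R(z_I)\ge\sum_{p=0}^{d/3-1}\Pr(F_p)>\frac d{24}-1=r.$$
This contradicts the hypothesis. □

**Theorem 3.7** (Lower Bound). *Let $S\ge7$. For every planner with overhead $G$ and every $n$, there is an instance on which some decision in the first $n$ periods is revised at least*
$$\frac1{36}\log_2\frac{n}{\max\{G(n),N_0\}}-1$$
*times. Here $N_0$ depends only on $\lambda$.*

*Proof.* Let $r$ be the supremum of $R(z)$ over all instances and all decisions in the first $n$ periods. We may assume that $r$ is finite. Put $d=24(r+1)$, and note that $2^{36(r+1)}=2^{3d/2}\ge96d\,2^d$. If the theorem fails, then
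$$n>96d\,2^d\max\{G(n),N_0\}.\tag{10}$$
Let $N$ be the largest multiple of $2^d$ with $3dN\le n$. By (10), $N\ge n/(6d)\ge N_0$. The construction therefore applies, and $M\le M_d=N(2d+3)\le n$. Lemmas 3.5 and 3.6 give an $h$ with
$$G(n)\ge G(M_h)\ge\frac{N2^{-d-1}}7\ge\frac n{84d\,2^d}.$$
This contradicts (10). □

To state the tradeoff, let $\sigma(r)$ be the infimum of $\limsup_{m\to\infty}G(m)/m$ over the overheads $G$ of all planners that never revise a decision more than $r$ times.

**Theorem 3.8** (Tradeoff for Robust MDPs). *The upper bounds below hold for all $S$, and the lower bounds hold for $S\ge7$.*

*(a) For every integer $r\ge15A\ln(18S)$,*
$$2^{-36(r+1)}\le\sigma(r)\le4\sqrt S\,e^{-r/(30A)}.$$
*The lower bound holds for all $r\ge0$.*

*(b) For $0<\alpha<1$, there is a planner with overhead $3m^\alpha$ and*
$$R(n,s)\le\frac{15A}\alpha\ln\big(2Sn(n+1)\big).$$

*(c) There is a planner with overhead $3$ and*
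$$R(n,s)\le3A\Big(2+\frac{\ln(3n(n+1))}{\ln(1/\lambda)}\Big)\ln\big(2Sn(n+1)\big).$$

*(d) For $0\le\alpha<1$, every planner with overhead $O(m^\alpha)$ revises some decision in the first $n$ periods at least $\frac{1-\alpha}{36}\log_2n-O(1)$ times in the worst case.*

*Proof.* Part (d) and the lower bound in (a) follow from Theorem 3.7. For the upper bounds we apply Lemma 3.3 with three choices of parameters.

For (c), use a single block, $m_k=k$, $\theta_n=1/(n(n+1))$ and $\rho_n=1/\lambda$.

For (b), keep this block and these $\theta_n$. Let $m_{k+1}$ be the least integer above $m_k$ with $\tau_{m_k}\ge(m_k+1)^\alpha\tau_{m_{k+1}}$, and take $\rho_n=(n+1)^\alpha$. Then $m_1=1$, and $\tau_{m_k}\le m^\alpha\tau_m$ whenever $1\le m_k\le m<m_{k+1}$. Moreover, $3n(n+1)\le(n+1)^3$ gives $H_n\le2+3/\alpha\le5/\alpha$.

For (a), let $L=\lfloor e^{r/(30A)}/\sqrt{2S}\rfloor$, so that $L\ge3$. Use blocks of length $L^2$, with $\theta_n=L^{-2}$ and $\rho_n=L$. Let the checkpoints be the multiples of the least integer $q$ with $\lambda^{-q}\ge L$. Then $H_n\le5$, so $R(z)\le15A\ln(2SL^2)\le r$. For $m_k\le m<m_{k+1}$, we have $\tau_{m_k}\le L\tau_m$ and $\nu_k\le m/L^2+1$. The overhead is therefore $2m/L+3L$. Finally, $\lfloor y\rfloor\ge3y/4$ for $y\ge3$, which gives $2/L\le4\sqrt S\,e^{-r/(30A)}$. □

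In the lower bound, nature takes a different route through the same periods in each round. The last theorem shows that bounded revisions achieve much more when nature has no choices.

**Theorem 3.9** (Nominal MDPs). *On every nominal instance, Algorithm 2 revises each decision at most $(\ell+1)A$ times and satisfies*
$$E(\pi^m)\le36\,\ell SA\;m^{1/2+1/\ell}\,\tau_m\quad\text{for all }m\ge1.$$

*Proof.* An action with counter $\ell$ has $\theta(z,a)=1$, so after Step 2(a) it cannot put $z$ in $D$. Hence counters never exceed $\ell$. By Lemma 3.1(a), an action discarded in Step 2(a) has positive gap in all later truncations and is never adopted again. Each action is thus abandoned at most $\ell+1$ times, which proves the first claim.

Call a checkpoint $\mu$ *active* if Step 2(c) makes changes there. Each active checkpoint in $(y/4,y]$ raises at least $\sqrt y/2$ counters, all in periods at most $y$. These counters can be raised at most $\ell SAy$ times in total, so there are at most $2\ell SA\sqrt y$ such checkpoints. Summing over $y=m,m/4,m/16,\ldots$ shows that at most $4\ell SA\sqrt m$ checkpoints up to $m$ are active.

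Now fix a checkpoint $m=m_k$ and let $\pi=\pi^m$. Let $D'$ be the set $D$ at this checkpoint if it is not active, and the empty set otherwise. Then $|D'|<\sqrt m$. We claim that for $z=(t,s)$ with $t\le m$ and $a=\pi(z)$,
$$\frac{g^m(z,a)}{\tau_m}\le\mathbf 1[z\in D']+t^{-1/2}+\sum_{\text{active }\mu<m}\mu^\beta\,\frac{g^\mu(z,a)}{\tau_\mu}.\tag{11}$$
The left side is zero if $a$ is $m$-greedy, and it is at most $1$ if $z\in D'$. In the remaining case it is at most $\theta(z,a)$, and the counter of $(z,a)$ was not raised at $m$. If that counter is zero, then $\theta(z,a)=t^{-1/2}$. Otherwise it was last raised at an active checkpoint $\mu$ with $t\le\mu<m$, where $g^\mu(z,a)>t^{-\beta}\theta(z,a)\tau_\mu$. This proves (11).

Let $s_n=s,s_{n+1},\ldots$ be the states visited by $\pi$ from $(n,s)$. In a nominal instance their distribution does not depend on the truncation. Telescoping (1) gives, for every finite $\mu$,
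$$u_n^{\pi,\mu}(s)-u^\mu_n(s)=\mathbb E\sum_{t\ge n}g^\mu\big((t,s_t),\pi(t,s_t)\big).$$
Sum (11) along the trajectory, take expectations, and maximize over $(n,s)$. With $Y=E^m(\pi)/\tau_m$, this yields
$$Y\le3\sqrt m+\sum_{\text{active }\mu<m}\mu^\beta\frac{E^\mu(\pi)}{\tau_\mu}\le3\sqrt m+\sum_{\text{active }\mu<m}\mu^\beta\Big(1+Y\frac{\tau_m}{\tau_\mu}\Big),$$
where the second inequality is Lemma 3.1(a). For $\mu=m_i$, the spacing of the checkpoints gives $\mu^\beta\tau_m/\tau_\mu\le3^{-(k-i)}$. Therefore
$$Y\le3\sqrt m+4\ell SA\,m^{1/2+\beta}+Y/2.$$
It follows that $E(\pi)\le(Y+1)\tau_m\le12\,\ell SA\,m^{1/2+\beta}\tau_m$. For $m_k\le m'<m_{k+1}$, the policy is unchanged and $\tau_{m_k}\le3m_k^\beta\tau_{m'}$. Since $2\beta=1/\ell$, the second claim follows. □

We comment that each planner constructed in Theorems 3.8 and 3.9 converges to a single optimal policy, whether or not the optimum is unique. Indeed, every decision is revised finitely often, and by Lemma 3.1(b) its final action has gap at most $\lim_mE(\pi^m)=0$. This is consistent with the possible nonexistence of forecast horizons [6], because the planner need not know when a decision has been revised for the last time.

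The minimization in Step 2(b) of Algorithm 1 need not be done by enumeration. In the backward recursion for $y_n-u_n^m$, round each component up to a multiple of $\tau_m/m$, and require the rounded values to be at most $3\tau_m$. Rounding adds at most $\tau_m$ in total, so this admits every previously feasible repair and guarantees $E_B^m\le3\tau_m$. The proof of Lemma 3.3 then applies with $3\nu_k+1$ in place of $2\nu_k+1$ and with $\ln(4/\theta_n)$ in (2). The rounded problem is a shortest path problem with $(3m+1)^S$ nodes per period and $A^S$ arcs per node. For fixed $S$, it requires polynomially many evaluations of the functions $Q_n$.

Two questions remain open. For constant overhead in robust MDPs, our bounds leave a gap between $\log n$ and $\log^2n$ revisions. For nominal MDPs, we do not know whether the exponent $1/2$ in Theorem 3.9 can be lowered.
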